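# A Permutation Inference Method for Average Effects in Counterfactual and Synthetic Control Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exactness of permutation tests for synthetic controls rests on a null hypothesis that specifies the policy effect in every period. We show that one change extends them to the average effect, with an explicit finite sample error: replace the upper $\alpha$-quantile of the permutation distribution by its expected shortfall. Suppose that the gaps between the treated unit and its predicted counterfactual equal an arbitrary path plus shocks that are exchangeable given that path. With $T_0$ untreated and $T_*$ treated periods, the one-sided test for the change in the path's average has size at most $\alpha+360/(\alpha\min\{T_0,T_*\})$. This change is the average effect whenever the prediction has the same average bias before and after the policy. The bound needs no moments and no limit on effect heterogeneity. For $\alpha<1/4$, the test attains its order in the sample size. In the same model, ordinary and studentized permutation tests can have size tending to one. At slower rates, the result extends to general linear contrasts with diffuse weights, to every horizon when the bias is constant, and, by blocking, to stationary $\beta$-mixing shocks.

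## 1 Introduction

A single unit is observed for $T_0$ periods before a policy and $T_*$ periods after it. A synthetic control, or another predictor fitted on an earlier training sample, stands in for its untreated outcome. The gap between outcome and prediction is
$$
e_t=b_t+\theta_t+u_t,\qquad t=1,\dots,T=T_0+T_*,
$$
where $b_t$ is the bias of the prediction, $\theta_t$ is the policy effect and $u_t$ is a shock. The number usually reported is the average effect $\bar\theta=T_*^{-1}\sum_{t>T_0}\theta_t$.

Chernozhukov, Wüthrich and Zhu (2021, CWZ henceforth) test hypotheses about the effects by permuting residuals over time. For exchangeable data their test is exact, however poor the model and however heavy the tails. Its null hypothesis must specify every $\theta_t$. To test a value of $\bar\theta$, they collapse the sample into blocks of length $T_*$, so the smallest attainable $p$-value is $T_*/T$. The 25 years in their application would give four blocks.

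We ask whether the average effect can be tested by permuting all $T$ observations when the effects vary freely and nothing is assumed about tails. It can, if the critical value is the *mean* of the upper $\alpha$-tail of the permutation distribution.

The idea is simple. If the hypothesized average is correct, the observed statistic depends on the shocks alone. A permuted statistic contains an extra term of mean zero, which comes from the variation in the effects. Adding independent noise of mean zero can lower a quantile, but it cannot lower a tail mean.

The difficulty is that the two terms are not independent in the sample at hand. One permutation drives both, and either may be arbitrarily large relative to the other. Our proof averages the rejection inequality over pairs of arrangements, which makes the shocks cancel. The remainder is small because the symmetric group has almost no representations of low dimension.

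We obtain size bounds under two sets of conditions.

**(i) Long Horizons and Arbitrary Paths.** Let the shocks be exchangeable given the paths $b$ and $\theta$. The excess size is then $O(1/\min\{T_0,T_*\})$, uniformly over paths and shock distributions. The bias may trend or fluctuate in any way. It affects the target only through the change in its average.

**(ii) Short Horizons and Arbitrary Random Effects.** Let the shocks be exchangeable and the bias constant. The excess size is then at most $1.2(T_*/T_0)^{2/3}$, even if the effects depend on the shocks.

When both sets of conditions hold, the excess size is $O(T_0^{-2/5})$ at every horizon. We show that the order in (i) is attained by our test. We also show that ordinary and studentized permutation $p$-values can tend to zero under a true hypothesis, so no fixed reduction of their nominal level repairs them. Further results cover general linear contrasts and serially dependent shocks.

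The method has costs. With iid shocks of finite variance, bounded paths and $\min\{T_0,T_*\}\to\infty$, the 95% interval is asymptotically 19% longer than the pooled Student interval. We do not claim that this length is optimal. Unlike CWZ, we set aside a training sample. Finally, our numerical constants are crude. The bounds establish uniformity and rates, but they are not informative for a panel of 25 years.

**Related Literature.** Inference on average effects in synthetic control designs is mostly asymptotic and uses moment conditions (Chernozhukov et al., 2018; Li, 2020; Arkhangelsky et al., 2021). Cattaneo et al. (2021) give non-asymptotic prediction intervals under conditions on the error distribution. Abadie and Zhao (2021) test sharp nulls by permuting held-out and treated periods, and we use the same sample split. Alvarez et al. (2025) survey the field and the role of effect heterogeneity in it.

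Testing an average by permutation is the classical problem of the weak null. Studentization gives asymptotic validity under moment conditions (Janssen, 1997; Chung and Romano, 2013; Wu and Ding, 2021). In finite samples, Caughey et al. (2023) treat nulls that bound every effect. Sudijono et al. (2026) prove weak null validity in several randomized designs, including those of Fisher's exact test and McNemar's test. Our outcomes are unbounded, so some structure is needed (Bahadur and Savage, 1956). For long horizons we use the structure that CWZ impose: the effects do not respond to the shocks.

Finite sample tests for regressions with exchangeable errors eliminate a nuisance subspace (Lei and Bickel, 2021; Guan, 2024; Wen et al., 2025). That route is closed here, because the null leaves $T-1$ mean parameters free. We are not aware of an earlier size bound for a permutation test that is uniform over an unrestricted mean vector and all exchangeable shocks.

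Several tools are borrowed. The variational formula for the tail mean is from Rockafellar and Uryasev (2002). Our $p$-value is a buffered probability of exceedance (Mafusalov and Uryasev, 2018). Lemma B.1 adapts the quasirandomness argument of Gowers (2008), and Lemma B.2 uses exchangeable pairs as in Chatterjee (2007). Comparing rejected arrangements with one another resembles the tournament argument of Barber et al. (2021).

**Notation.** Let $A=\{T_0+1,\dots,T\}$ and $T_{\min}=\min\{T_0,T_*\}$. For a set $B$, $1_B$ is its indicator vector, $y(B)=\sum_{t\in B}y_t$ and $\bar y_B=y(B)/|B|$. For a permutation $\sigma$, $y_\sigma=(y_{\sigma(1)},\dots,y_{\sigma(T)})$, and $E_\sigma$ averages over all permutations with the data held fixed. We write $z_+$ and $z_-$ for the positive and negative parts of $z$.

## 2 A Permutation Inference Method

### 2.1 The Model for the Gaps

**Assumption 1 (Gaps).** The gaps are $e_t=b_t+\theta_t+u_t$, with $\theta_t=0$ for $t\le T_0$. The paths $b$ and $\theta$ are measurable with respect to a $\sigma$-field $\mathcal F$.

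**Assumption 2 (Exchangeable Shocks).** Given $\mathcal F$, the vector $(u_1,\dots,u_T)$ is exchangeable.

The shocks need not have a mean or a density. The effects may be fixed, or random and independent of the shocks. The parameter we test is
$$
\tau=\bar\theta+\Delta,\qquad \Delta=\bar b_A-\bar b_{A^c}.
$$
Thus $\tau=\bar\theta$ if trends are parallel on average. If $\Delta$ is only known to lie in an interval, that interval is subtracted from the confidence interval for $\tau$. Some restriction on $\Delta$ is necessary, since $(b,\theta)$ and $(b+a1_A,\theta-a1_A)$ generate the same gaps.

### 2.2 Hypotheses, Test Statistic, and $p$-Values

We test $H_0:\tau\le\tau^0$ using the adjusted gaps $y=e-\tau^0 1_A$.

**Definition of the Test Statistic.** $S(y)=\bar y_A-\bar y_{A^c}$.

**Definition of the $p$-Value.**
$$
\tilde p(y)=\inf_{\lambda\ge0}E_\sigma\big[1+\lambda\{S(y_\sigma)-S(y)\}\big]_+ . \tag{1}
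$$

We reject when $\tilde p(y)<\alpha$. Since $(1+\lambda z)_+\ge 1\{z\ge0\}$, the quantity $\tilde p$ is at least the ordinary permutation $p$-value. The test therefore has level $\alpha$, with no error term, whenever $y$ is exchangeable.

The expected shortfall, or tail mean, of a random variable $X$ is
$$
\mathrm{ES}_\alpha(X)=\min_q\Big\{q+\frac{E(X-q)_+}{\alpha}\Big\}=\max\{E(\omega X):0\le\omega\le1/\alpha,\ E\omega=1\}. \tag{2}
$$
Substituting $q=S(y)-1/\lambda$ shows that
$$
\tilde p(y)<\alpha\iff S(y)>\mathrm{ES}_\alpha\{S(y_\sigma)\}, \tag{3}
$$
where the shortfall is taken over $\sigma$. With $B=\sigma(A)$,
$$
S(y_\sigma)-S(y)=\frac{T}{T_0T_*}\{y(B)-y(A)\}=\frac{T}{T_0T_*}\big\{e(B)-e(A)+\tau^0|A\setminus B|\big\}. \tag{4}
$$
Hence the $p$-value is nondecreasing in $\tau^0$.

**Algorithm 1 (Confidence Interval).** (i) Compute $L_\alpha(e)=\inf\{\tau^0:\tilde p(e-\tau^01_A)\ge\alpha\}$. (ii) Repeat with $-e$. (iii) Report $[L_\alpha(e),-L_\alpha(-e)]$ as an interval of nominal level $1-2\alpha$.

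All results below concern the full permutation distribution.

### 2.3 Models for the Counterfactual

**Exchangeable data.** Suppose the vectors of untreated outcomes and covariates are exchangeable over the training and evaluation periods, and independent of $\theta$. Fit any rule that predicts the treated unit from contemporaneous controls, using the training periods only. Let $\mathcal F$ be generated by the training data and $\theta$. Assumptions 1 and 2 then hold with $b=0$, so $\tau=\bar\theta$. The rule need not be correct, consistent or stable, and the number of controls is unrestricted.

**Non-stationary factor models.** Let $Y^N_{jt}=\lambda_j'F_t+\varepsilon_{jt}$, with unit 1 treated. Suppose the vectors $(\varepsilon_{jt})_j$ are exchangeable over time given the factors, loadings and effects. For any weights $\hat w$ fitted on the training periods, the assumptions hold with
$$
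b_t=\Big(\lambda_1-\sum_{j>1}\hat w_j\lambda_j\Big)'F_t,\qquad u_t=\varepsilon_{1t}-\sum_{j>1}\hat w_j\varepsilon_{jt}.
$$
CWZ caution that unrestricted non-stationarity and misspecification cannot in general be allowed together. In this model, their combined effect on the target is the single number $\Delta$.

## 3 Theory

Throughout, $0<\alpha<1$ and
$$
R_\alpha=P\{\tilde p(e-\tau1_A)<\alpha\}.
$$
By monotonicity, $R_\alpha$ bounds both the probability of rejecting a true $H_0$ and $P\{\tau<L_\alpha(e)\}$. The upper bounds below also apply to $-e$, so doubling them bounds the non-coverage of Algorithm 1.

### 3.1 Approximate Validity under Arbitrary Paths

**Theorem 1 (Average Effects).** Under Assumptions 1 and 2,
$$
R_\alpha\le\alpha+\frac{360}{\alpha\,T_{\min}}.
$$

A similar bound holds for general contrasts of vector observations. Let $c_1,\dots,c_T\in\mathbb R^d$ be weights, not all zero, with $\sum_tc_t=0$. Define
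$$
S_c(y)=\sum_tc_t'y_t,\qquad k(c)=\inf_z\frac{\{\sum_t(c_t'z)^2\}^2}{\sum_t(c_t'z)^4},
$$
where the infimum is over $z\in\mathbb R^d$ for which the denominator is positive. The number $k(c)\in[1,T]$ measures how many observations carry the weight.

**Theorem 2 (General Contrasts).** Let $y_t=\mu_t+u_t\in\mathbb R^d$, where $\mu_1,\dots,\mu_T$ are arbitrary fixed vectors and $u_1,\dots,u_T$ are exchangeable. Then
$$
P\Big(S_c(y)-S_c(\mu)>\mathrm{ES}_\alpha\{S_c(y_\sigma)\}\Big)\le\alpha+\frac{110}{\sqrt{k(c)}}.
$$

This model has no residual degrees of freedom, and the scale of the shocks is unknown. Appendix A applies the theorem to trending controls and to staggered adoption.

### 3.2 Approximate Validity under Arbitrary Random Effects

For short horizons, the effects may respond to the shocks in any way. The target is then the realized average effect.

**Theorem 3 (Short Horizons).** Let $e_t=\theta_t+u_t$, where $u$ is exchangeable, $\theta_t=0$ for $t\le T_0$, and the other $\theta_t$ are arbitrary random variables. With $\tau=\bar\theta$,
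$$
R_\alpha\le\alpha+1.2\,(T_*/T_0)^{2/3}.
$$

**Corollary 1 (All Horizons).** If Assumptions 1 and 2 hold and $b_t$ is constant in $t$, then for every $T_*\ge1$,
$$
R_\alpha\le\alpha+12\,(\alpha T_0)^{-2/5}.
$$

**Remark 1.** The restriction on $b$ cannot simply be dropped. Let $T_*=1$ and $\theta=0$, let the shocks be iid uniform on $\{0,1\}$, and put $b=1_{\{1\}}-1_{A^c}/T_0$. Then $\tau=0$. With probability $1/4$ we have $u_1=0$ and $u_T=1$. In that case $e_T$ is the strict maximum and $\tilde p=1/T$. ∎

### 3.3 Sharpness and the Failure of Quantile Rules

Write $\mathcal T(y)$ for Welch's statistic, which divides $S(y)$ by $(s_1^2/T_*+s_0^2/T_0)^{1/2}$. Here $s_1^2$ and $s_0^2$ are the sample variances on $A$ and $A^c$.

**Theorem 4 (Lower Bounds).** Let $b=0$.

1. Fix $\alpha<1/4$ and let $T=\lfloor(T_*-2)/\alpha\rfloor$. For all large $T_*$, there are fixed effects and exchangeable shocks with $R_\alpha\ge\alpha+1/T$.
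2. Let $T_*/T\to0$ and $T_*^2/T\to\infty$. There are fixed effects with $\bar\theta=0$, and iid shocks with a law depending on $T$, for which the ordinary permutation $p$-values based on $S(e)$, $|S(e)|$, $\mathcal T(e)$ and $|\mathcal T(e)|$ all tend to zero in probability.
3. In the model of Theorem 3, every real-valued lower confidence bound $L(e)$ has worst-case non-coverage at least $T_*/T$.

Part 1 shows that, for this test, Theorem 1 has the right order in the sample size. Part 2 includes the CWZ test with difference-in-differences residuals, all permutations and the statistic of their Remark 1. That test is valid for the sharp null for which they propose it, but not for a null on the average. Part 3 shows that long horizons require some restriction on how effects respond to shocks.

### 3.4 Length of the Interval

Let $\hat\tau=S(e)$. Let $v$ be the vector obtained by centering $e$ separately on $A$ and $A^c$, and put
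$$
\mathrm{se}^2=\frac{\|v\|_2^2}{T-1}\Big(\frac1{T_0}+\frac1{T_*}\Big),\qquad Q=\mathrm{ES}_\alpha\{S(v_\sigma)\}.
$$

**Proposition 1 (Length).**

1. For any data, $0\le Q\le\mathrm{se}/\sqrt\alpha$. If $\epsilon=\{\alpha(T-1)\}^{-1/2}<1$, then
$$
\frac{Q}{1+\epsilon}\le\hat\tau-L_\alpha(e)\le\frac{Q}{1-\epsilon}.
$$
2. Let the shocks be iid from a fixed law with variance $\sigma_u^2\in(0,\infty)$. Let $b$ and $\theta$ be fixed and uniformly bounded, and let $T_{\min}\to\infty$. Then
$$
\hat\tau-L_\alpha(e)=\Big\{\frac{\phi(z_{1-\alpha})}{\alpha}+o_P(1)\Big\}\sqrt{(\sigma_u^2+h_T^2)\Big(\frac1{T_0}+\frac1{T_*}\Big)}.
$$
Here $\phi$ and $z_{1-\alpha}$ are the standard normal density and quantile, and $h_T^2$ is the mean square of $b+\theta$ after centering on $A$ and $A^c$.

In part 2, the 95% interval is asymptotically the pooled Student interval with 2.34 in place of 1.96.

### 3.5 Approximate Validity under Serial Dependence

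Choose integers $\ell_1\ge\ell_2\ge1$ and suppose that $\ell=\ell_1+\ell_2$ divides $T_0$ and $T_*$. Cut the sample into cells of length $\ell$. Let $e^{(1)}$ be the series of averages over the first $\ell_1$ periods of each cell, and $e^{(2)}$ the series of averages over the remaining $\ell_2$ periods. For levels $\alpha_1,\alpha_2\in(0,1)$, set
$$
L=\frac{\ell_1}{\ell}L_{\alpha_1}(e^{(1)})+\frac{\ell_2}{\ell}L_{\alpha_2}(e^{(2)}).
$$

**Theorem 5 (Mixing Shocks).** Let Assumption 1 hold. Given $\mathcal F$, let $\{u_t\}$ be stationary with $\beta$-mixing coefficients bounded by a fixed nonincreasing function $\beta(\cdot)$. Then
$$
P(\tau<L)\le\sum_{i=1}^2\Big(\alpha_i+\frac{360\,\ell}{\alpha_iT_{\min}}\Big)+\frac{2T}{\ell}\beta(\ell_2).
$$
If $b_t$ is constant, $360\ell/(\alpha_iT_{\min})$ may be replaced by $12(\alpha_iT_0/\ell)^{-2/5}$.

Under geometric mixing, take $\alpha_i=\alpha/2$ and let $\ell_1=\ell_2$ be a large multiple of $\log T$. The excess non-coverage is then $O(\log T/T_{\min})$, again without moment conditions.

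Now suppose that the raw data are stationary and $\beta$-mixing, and that the effects are fixed. Leaving $\ell_2$ unused periods after the training sample makes it independent of the rest up to total variation $\beta(\ell_2)$. The theorem then applies to any fitted rule, with this one additional error term.

# Appendix

## A Extensions

### A.1 Trending Controls and Time Weights

Let $Y^N_{1t}=X_t'w+u_t$, where $w$ lies in a known set $\mathcal W$, such as the simplex. Suppose the shocks are exchangeable given the controls and the effects. The path of the controls is unrestricted. Fit $\hat w$ on the training periods, so that $b_t=X_t'(w-\hat w)$.

Using the controls alone, choose scalar weights with $c_t=1/T_*$ on $A$ and $\sum_tc_t=0$. The pre-treatment weights may be chosen to balance the controls. Theorem 2 gives
$$
\bar\theta\ge S_c(e)-\mathrm{ES}_\alpha\{S_c(e_\sigma)\}-\sup_{w\in\mathcal W}\sum_tc_tX_t'(w-\hat w)
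$$
with conditional probability at least $1-\alpha-110/\sqrt{k(c)}$. Every term on the right is observed, and $\hat w$ need not be consistent.

### A.2 Staggered Adoption

Let the index in Theorem 2 run over units, and let $y_j\in\mathbb R^d$ be the outcome history of unit $j$. Suppose the shock histories are exchangeable across units. Their serial dependence is unrestricted, and $\mu_j$ collects the fixed unit, time and treatment effects.

A linear difference-in-differences estimator has the form $S_c(y)$ with $\sum_jc_j=0$. Suppose the weights are equal within each adoption cohort, and that every cohort, including the never treated, has at least $k_0$ units. Then $\max_j(c_j'z)^2\le k_0^{-1}\sum_j(c_j'z)^2$, so $k(c)\ge k_0$. Theorem 2 gives a lower confidence bound for the estimand $S_c(\mu)$ with excess non-coverage at most $110/\sqrt{k_0}$.

## B Proofs

### Additional Notation

In proving Theorems 1 and 2 we may assume $T\ge5$, since otherwise the bounds exceed one. We condition on $\mathcal F$ and on the unordered shocks. It then suffices to take $u=x_\pi$, with $x$ fixed and $\pi$ a uniform permutation. Below, $\pi$ and $\sigma$ are independent uniform permutations, and $\|g\|^2=Eg(\pi)^2$.

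For $y=\mu+x_\pi$, define
$$
U(\sigma)=S_c(x_\sigma),\qquad\Theta(\sigma)=S_c(\mu_\sigma).
$$
Then $S_c(y_\sigma)=U(\pi\sigma)+\Theta(\sigma)$. Given $\pi$, this has the same law as $U(\sigma)+\Theta(\pi^{-1}\sigma)$. The event in Theorem 2 is therefore
$$
\mathcal R=\big\{\pi:U(\pi)>\mathrm{ES}_\alpha\{U(\sigma)+\Theta(\pi^{-1}\sigma)\}\big\}.
$$
Write $r=P(\mathcal R)$. If $\Theta\equiv0$, then $r\le\alpha$, because the shortfall is at least the $(1-\alpha)$-quantile. Otherwise put
$$
\gamma^2=\frac{E\Theta^2}{T-1},\qquad\Gamma=\frac{\gamma}{E|\Theta|}.
$$

The array $a_{ts}=c_t'(\mu_s-\bar\mu)$ has zero row and column sums, and $\Theta(\sigma)=\sum_ta_{t\sigma(t)}$. Hence $E\Theta=0$ and $E\Theta^2=\sum_{t,s}a_{ts}^2/(T-1)$.

Let $\sigma'=\sigma\circ(i\,j)$ for a uniform pair $i\ne j$, and let
$$
D=\Theta(\sigma')-\Theta(\sigma)=a_{i\sigma(j)}+a_{j\sigma(i)}-a_{i\sigma(i)}-a_{j\sigma(j)}.
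$$
Summing over pairs gives $E(D\mid\sigma)=-2\Theta(\sigma)/(T-1)$. The pair $(\sigma,\sigma')$ is exchangeable, so for every function $F$,
$$
E\big[D\{F(\Theta(\sigma'))-F(\Theta(\sigma))\}\big]=\frac4{T-1}E\{\Theta F(\Theta)\}. \tag{B.1}
$$
In particular, $ED^2=4\gamma^2$.

### B.1 Proofs of Theorems 1 and 2

The proofs rest on three lemmas, which are proved afterwards.

**Lemma B.1 (Quasirandomness).** For $H=\Theta$ or $H=|\Theta|$, and any real functions $g_1,g_2$,
$$
\big|E\,g_1(\pi)g_2(\sigma)\{H(\pi^{-1}\sigma)-EH\}\big|\le\gamma\|g_1\|\|g_2\|.
$$

**Lemma B.2 (Moment Comparison).** In general, $\Gamma^2\le189/k(c)$. For the difference in means $S$, $\Gamma^2\le10/T_{\min}$.

**Lemma B.3 (Cancellation of the Shocks).** Suppose $r>\alpha$, and put $f=(\alpha/r)1_{\mathcal R}$. Let $\rho$ be a function with
$$
0\le\rho\le\alpha/r,\qquad E\rho=\alpha,\qquad E(\rho U)=E(fU).
$$
Put $\eta=\rho(1-\rho)$ and $\bar\eta=E\eta$. Then $\bar\eta\ge\alpha(1-\alpha/r)$, and
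$$
\alpha\bar\eta\,E|\Theta|\le4\big|E\,f(\pi)\rho(\sigma)\Theta(\pi^{-1}\sigma)\big|+4\gamma\|f\|\|\eta\|. \tag{B.2}
$$

In both proofs we may assume $r>\alpha$. Note that $Ef=\alpha$ and $\|f\|^2=\alpha^2/r$.

**Proof of Theorem 2.** Take $\rho=f$, so that $\|\eta\|\le\|f\|$. Lemmas B.1 and B.3 give
$$
\alpha^2(1-\alpha/r)E|\Theta|\le8\gamma\alpha^2/r.
$$
Hence $r-\alpha\le8\Gamma$, which is at most $110/\sqrt{k(c)}$ by Lemma B.2. ∎

**Proof of Theorem 1.** Take $S_c=S$ and $\mu=b+\theta-\tau1_A$. This vector has the same mean on $A$ and on $A^c$. Thus $S(\mu)=0$, and by (3) the rejection event is $\mathcal R$.

Let $\xi$ be uniform on the permutations that preserve $A$, and set $\rho(\pi)=E_\xi f(\pi\xi)$. Since $U(\pi\xi)=U(\pi)$, this $\rho$ satisfies the conditions of Lemma B.3. It is a conditional expectation of $f$, so
$$
\|\rho\|\le\|f\|,\qquad\|f-\rho\|^2=Ef^2-E\rho^2\le\alpha-E\rho^2=\bar\eta.
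$$

Because the two group means of $\mu$ agree, $E_\xi\mu_{\xi^{-1}(s)}$ does not depend on $s$. Therefore $E_\xi\Theta(\xi^{-1}\pi^{-1}\sigma)=0$. Since $\rho(\pi\xi)=\rho(\pi)$, it follows that $E\rho(\pi)\rho(\sigma)\Theta(\pi^{-1}\sigma)=0$. Lemma B.1 now yields
$$
|E\,f(\pi)\rho(\sigma)\Theta(\pi^{-1}\sigma)|=|E\,(f-\rho)(\pi)\rho(\sigma)\Theta(\pi^{-1}\sigma)|\le\gamma\|f\|\sqrt{\bar\eta}.
$$

Also $\|\eta\|^2\le\bar\eta/4$, as $\eta\le1/4$. Inequality (B.2) becomes
$$
\alpha\bar\eta\,E|\Theta|\le6\gamma\alpha\sqrt{\bar\eta/r},
$$
so $r\bar\eta\le36\Gamma^2$. Since $r\bar\eta\ge\alpha(r-\alpha)$, we conclude that
$$
r-\alpha\le\frac{36\Gamma^2}{\alpha}\le\frac{360}{\alpha T_{\min}}.\qquad∎
$$

#### B.1.1 Proof of Lemma B.1

Let $H_0=H-EH$. The bilinear form in the lemma belongs to the operator that maps $g$ to $\pi\mapsto E_\sigma H_0(\sigma)g(\pi\sigma)$. Decomposing the regular representation shows that its norm is the largest operator norm of
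$$
\hat H(\psi)=E_\sigma H_0(\sigma)\psi(\sigma)
$$
over the irreducible unitary representations $\psi$. The trivial representation contributes zero.

For $T\ge5$, every irreducible representation other than the trivial and sign representations has dimension at least $T-1$ (Rasala, 1977). Plancherel's identity gives
$$
\sum_\psi\dim(\psi)\|\hat H(\psi)\|_{HS}^2=\mathrm{Var}(H)\le E\Theta^2.
$$
Each such representation therefore contributes at most $\gamma$.

For the sign representation, use $\mathrm{sgn}(\sigma')=-\mathrm{sgn}(\sigma)$ and $|H(\sigma)-H(\sigma')|\le|D|$:
$$
2|\hat H(\mathrm{sgn})|=\big|E\{H(\sigma)-H(\sigma')\}\mathrm{sgn}(\sigma)\big|\le(ED^2)^{1/2}=2\gamma.\qquad∎
$$

#### B.1.2 Proof of Lemma B.2

Hölder's inequality gives $(E\Theta^2)^3\le(E|\Theta|)^2E\Theta^4$. Thus
$$
\Gamma^2\le\frac{E\Theta^4}{(T-1)(E\Theta^2)^2}. \tag{B.3}
$$

**Step 1: general weights.** Put $W=(T-1)E(D^2\mid\sigma)/4$. Apply (B.1) with $F(z)=z^3$ and use $z^2+zz'+z'^2\le\frac32(z^2+z'^2)$. This gives $E\Theta^4\le3E(W\Theta^2)$. By the Cauchy–Schwarz inequality, $E\Theta^4\le9EW^2$.

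Let $Z=\sum_ta_{t\sigma(t)}^2$ and $\nu=EZ=T^{-1}\sum_{t,s}a_{ts}^2$. Bounding $D^2$ by four times the sum of the squares of its four terms gives $W\le2(\nu+Z)$. By the definition of $k=k(c)$,
$$
\sum_{t,s}a_{ts}^4\le\frac1k\sum_s\Big(\sum_ta_{ts}^2\Big)^2\le\frac{T^2\nu^2}k.
$$
Separating the diagonal and off-diagonal terms of $Z^2$ gives $EZ^2\le\nu^2\{T/k+T/(T-1)\}$. Since $T\ge5$ and $k\le T$,
$$
E\Theta^4\le36\nu^2\Big(3+\frac54+\frac Tk\Big)\le189\,\nu^2\frac Tk.
$$
Insert this and $E\Theta^2=T\nu/(T-1)$ into (B.3).

**Step 2: the difference in means.** Center $\mu$ and put $p=T_{\min}/T\le1/2$. Up to a constant factor, $\Theta$ equals $\mu(B)$ for a uniform set $B$ of size $T_{\min}$. Its variance is $p(1-p)\|\mu\|_2^2\,T/(T-1)$.

Convex functions of a sample sum have no larger expectation without replacement than with replacement (Hoeffding, 1963, Theorem 4). Hence $E\mu(B)^4\le(p+3p^2)\|\mu\|_2^4$. By (B.3),
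$$
\Gamma^2\le\frac{1+3p}{(1-p)^2\,pT}\le\frac{10}{T_{\min}}.\qquad∎
$$

#### B.1.3 Proof of Lemma B.3

The bound on $\bar\eta$ follows from $\rho\le\alpha/r$ and $E\rho=\alpha$. In joint expectations below, $f$ is evaluated at $\pi$, while $\rho$ and $\eta$ are evaluated at $\sigma$, and $\Theta$ at $\pi^{-1}\sigma$.

**Step 1: average the rejection inequality.** By (2), each $\pi\in\mathcal R$ has a number $q(\pi)$ such that
$$
E_\sigma V(\pi,\sigma)_+<\alpha\{U(\pi)-q(\pi)\},\qquad V(\pi,\sigma)=U(\sigma)-q(\pi)+\Theta(\pi^{-1}\sigma).
$$
Set $q=0$ outside $\mathcal R$. Multiply by $f(\pi)$ and average. The conditions on $\rho$ give
$$
E(fV_+)\le\alpha E\,f(\pi)\{U(\pi)-q(\pi)\}=E\,f\rho\,\{U(\sigma)-q(\pi)\}=E(f\rho V)-E(f\rho\Theta).
$$
Now $V_+-\rho V=(1-\rho)V_++\rho V_-\ge\eta|V|$. Therefore
$$
E(f\eta|V|)\le|E(f\rho\Theta)|. \tag{B.4}
$$

**Step 2: remove $U$ and $q$.** Let $E_1$ average over $\pi$ with density $f/\alpha$, and let $E_2$ average over $\sigma$ with density $\eta/\bar\eta$. The operator $(I-E_1)(I-E_2)$ annihilates $U(\sigma)-q(\pi)$. Hence
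$$
\Theta=(I-E_1)(I-E_2)V+E_1\Theta+E_2\Theta-E_1E_2\Theta.
$$
Taking absolute values and averaging gives
$$
E_1E_2|\Theta|\le4E_1E_2|V|+E_2|E_1\Theta|+E_1|E_2\Theta|+|E_1E_2\Theta|. \tag{B.5}
$$

**Step 3: apply Lemma B.1.** Multiply (B.5) by $\alpha\bar\eta$. The left side becomes $E(f\eta|\Theta|)$, which is at least $\alpha\bar\eta E|\Theta|-\gamma\|f\|\|\eta\|$. The first term on the right is at most $4|E(f\rho\Theta)|$ by (B.4).

Each of the other three terms is at most $\gamma\|f\|\|\eta\|$. For example, with $s(\pi)$ the sign of $E_2\Theta$,
$$
\alpha\bar\eta\,E_1|E_2\Theta|=E\{s(\pi)f\eta\Theta\}\le\gamma\|f\|\|\eta\|.
$$
Collecting terms proves (B.2). ∎

### B.2 Proofs of Theorem 3 and Corollary 1

Write $n=T_0$ and $m=T_*$. The bound in Theorem 3 is trivial if $m>n$, so let $m\le n$.

**Step 1: remove the effects.** Put $y=e-\bar\theta1_A$. Then $y=u$ on $A^c$, and $y(A)=u(A)$. Hold the data fixed. Let $B$ be a uniform $m$-subset of all periods, let $j=|A\cap B|$, and let $B'$ be a uniform $m$-subset of $A^c$.

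Given $B\setminus A$, the set $A\cap B$ is a uniform $j$-subset of $A$. For $j<m$, the conditional mean of $y(B)-y(A)$ is therefore $(m-j)(\bar u_{B\setminus A}-\bar u_A)$. Given $j$, we can generate $B\setminus A$ as a uniform $(m-j)$-subset of $B'$. Two applications of Jensen's inequality give, for every $\lambda\ge0$,
$$
E\big([1+\lambda\{y(B)-y(A)\}]_+\mid j\big)\ge E_{B'}[1+\lambda(m-j)(\bar u_{B'}-\bar u_A)]_+\ge p_0,
$$
where $p_0=P_{B'}\{u(B')\ge u(A)\}$. For $j=m$ the left side equals one. By (4), $\tilde p(y)\ge p_0$, and $p_0$ does not involve the effects.

**Step 2: bound $P(p_0<\alpha)$.** Take $u=x_\pi$, so that $C=\pi(A)$ is a uniform $m$-set. Let $K$ be the operator that averages a function of $m$-sets over the sets disjoint from its argument. This is the normalized adjacency operator of the Kneser graph. On functions of mean zero its norm is $m/n$ (Lovász, 1979).

Fix $\delta>0$ with $\alpha+\delta\le1$. Choose a threshold $q$ and a function $g$ with values in $[0,1]$ and mean $\alpha+\delta$, equal to one where $x(C)>q$ and zero where $x(C)<q$. The event $x(C)>q$ has probability at most $\alpha+\delta$. Outside it, $p_0\ge(Kg)(C)$. Since $\mathrm{Var}(g)\le1/4$, Chebyshev's inequality gives
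$$
P(p_0<\alpha)\le\alpha+\delta+\frac{(m/n)^2}{4\delta^2}.
$$
This also holds trivially when $\alpha+\delta>1$. The choice $\delta^3=(m/n)^2/2$ proves Theorem 3, because $\frac32\cdot2^{-1/3}<1.2$.

**Step 3: the corollary.** Absorb the constant bias into $u$. If $m\le n$, Theorems 1 and 3 bound the excess by
$$
\Big(\frac{360}{\alpha m}\Big)^{2/5}\big\{1.2(m/n)^{2/3}\big\}^{3/5}\le12(\alpha n)^{-2/5}.
$$
If $m>n$, the excess is at most $\min\{1,360/(\alpha n)\}\le\{360/(\alpha n)\}^{2/5}$, which is smaller. ∎

### B.3 Proof of Theorem 4

Again write $n=T_0$ and $m=T_*$. In parts 1 and 2, let $\theta=1_{\{T\}}-1_A/m$. Then $\bar\theta=0$ and
$$
\theta(B)=1\{T\in B\}-|A\cap B|/m.
$$

**Part 1.** Let $u=2\cdot1_{\{I\}}$, with $I$ uniform on $\{1,\dots,T\}$. Suppose $I\in A\setminus\{T\}$. Then
$$
e(B)-e(A)=\theta(B)-2\cdot1\{I\notin B\},
$$
which is at most $-1$ when $I\notin B$. By (1) and (4),
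$$
\tilde p(e)\le\frac mT\,E\big([1+3\theta(B)]_+\mid I\in B\big).
$$

Put $p=(m-1)/(T-1)$, which tends to $\alpha$. Direct calculation gives $E\{\theta(B)\mid I\in B\}=-(1-p)/m$. Moreover,
$$
[1+3\theta(B)]_-\le2\cdot1\{|A\cap B|>m/3\}.
$$
Given $I\in B$, the count $|A\cap B|-1$ is hypergeometric with $m-1$ draws and success fraction $p$. The last event therefore has exponentially small probability in $m$ (Hoeffding, 1963). Because $\alpha<1/4$, for large $m$,
$$
T\tilde p(e)\le m-3(1-\alpha)+o(1)<m-2-\alpha<\alpha T.
$$
The test thus rejects with probability at least $(m-1)/T\ge\alpha+1/T$.

**Part 2.** Let $u_t=-M$ with probability $(mT)^{-1/2}$ and $u_t=0$ otherwise, independently over $t$. Let $\mathcal O=\{t:u_t=-M\}$ and $N=|\mathcal O|$. With probability tending to one, $\mathcal O\cap A=\emptyset$ and $1\le N\le2\sqrt{T/m}<n$. We work on this event.

If $B$ is disjoint from $\mathcal O$, the difference in means for $B$ is
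$$
\frac{NM}{n}+\Big(\frac1m+\frac1n\Big)\theta(B).
$$
As $M\to\infty$ with $T$ fixed, the two sample variances satisfy
$$
s_1^2=O(1),\qquad(n-1)s_0^2=N(1-N/n)M^2-2NM\theta(B)/n+O(1).
$$
Welch's statistic is therefore $\kappa_0+\kappa_1\theta(B)/M+O(M^{-2})$, where $\kappa_0,\kappa_1>0$ depend only on $(N,n,m)$.

There are finitely many configurations for each $T$. We can thus choose $M$ so that all these statistics are positive, and are strictly below their observed values whenever $\theta(B)<0$. Now $\theta(B)<0$ if $B$ meets $A$ and omits period $T$. All four $p$-values are consequently at most
$$
P\big\{B\cap(\mathcal O\cup\{T\})\ne\emptyset\big\}+P(B\cap A=\emptyset)\le\frac{(N+1)m}T+\Big(1-\frac mT\Big)^m\to0.
$$

**Part 3.** Let $u=M1_{\{I\}}$ with $I$ uniform, and let $\theta_t=-u_t$ on $A$. With probability $m/T$ we have $I\in A$. Then $e=0$ and $\bar\theta=-M/m$, which is below $L(0)$ for large $M$. ∎

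### B.4 Proof of Proposition 1

The weights in (2) satisfy $E\omega^2\le1/\alpha$. Hence
$$
|\mathrm{ES}_\alpha(X+X')-\mathrm{ES}_\alpha(X)|\le(EX'^2/\alpha)^{1/2}. \tag{B.6}
$$
The variable $S(v_\sigma)$ has mean zero and variance $\mathrm{se}^2$, which gives the bounds on $Q$.

Put $z=\hat\tau-\tau^0$. Up to an additive constant, $e-\tau^01_A=v+z1_A$, and its statistic is $z$. The variable $S((1_A)_\sigma)$ has mean zero and variance $1/(T-1)$. By (B.6), the critical value is within $\epsilon|z|$ of $Q$. The test therefore accepts at $z=Q/(1+\epsilon)$ and rejects for $z>Q/(1-\epsilon)$. This proves part 1.

For part 2, the law of large numbers gives $\|v\|_2^2/T=\sigma_u^2+h_T^2+o_P(1)$, since the cross term has variance $O(1/T)$. Also $|v_t|\le|u_t|+O_P(1)$ uniformly in $t$. For every $\delta>0$, it follows that
$$
\|v\|_2^{-2}\sum_tv_t^2\,1\Big\{|v_t|>\delta\|v\|_2\sqrt{T_0T_*}/T\Big\}\to0
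$$
in probability, because the threshold diverges.

This is the Lindeberg condition of Hájek (1960), under which the standardized sum of a simple random sample is asymptotically normal. Thus the permutation law of $S(v_\sigma)/\mathrm{se}$ converges weakly to $N(0,1)$, in probability. Its second moment equals one, so it also converges in quadratic Wasserstein distance. By (B.6), $Q/\mathrm{se}\to\phi(z_{1-\alpha})/\alpha$ in probability. Part 1 completes the proof. ∎

### B.5 Proof of Theorem 5

Condition on $\mathcal F$. Each series $e^{(i)}$ satisfies Assumption 1, with $T_0/\ell$ untreated and $T_*/\ell$ treated observations. Call its target $\tau^{(i)}$. Then $\tau=\sum_i(\ell_i/\ell)\tau^{(i)}$, so $\tau<L$ implies $\tau^{(i)}<L_{\alpha_i}(e^{(i)})$ for some $i$.

The shocks of $e^{(i)}$ are averages over $T/\ell$ identically distributed blocks, separated by at least $\ell_2$ periods. By the blocking inequality (Yu, 1994), their joint law is within total variation $(T/\ell)\beta(\ell_2)$ of the product of the marginals. Under the product law, Theorem 1 applies, as does Corollary 1 when $b$ is constant. Adding the bounds for $i=1,2$ proves the result. ∎
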